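# ON THE EXISTENCE THEOREM FOR A PROBLEM WITH COST OF RAPID VARIATION OF CONTROL: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Idczak, Kibalczyc and Walczak stated an existence theorem for a Darboux-Goursat control problem whose cost penalizes the number of switchings and the Lipschitz constant of the control. We show that the theorem is false under its printed assumptions. We give a short elementary proof of it under one more assumption: the negative part of the cost integrand is integrable along bounded measurable arguments. Under the printed assumptions alone, the same proof shows that an optimum exists exactly when the integrands along some minimizing sequence have a common integrable minorant.

## Introduction

Let $P=[0,1]^2$. Consider the control system

$$z_{xy}=f(x,y,z,z_x,z_y,u),\qquad z(x,0)=z(0,y)=0, \tag{0.1}$$

and the problem of minimizing

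$$I(u)=\int_P f^0(x,y,z,u)\,dx\,dy+\sum_{i=0}^2\big(\alpha_iN(u_i)+\beta_iS(u_i)\big),\qquad \alpha_i,\beta_i>0. \tag{0.2}$$

The control $u=(u_0(x,y),u_1(x),u_2(y))$ is piecewise Lipschitz with values in a compact set. The number $N(u_i)$ counts the pieces of $u_i$, and $S(u_i)$ is its Lipschitz constant on these pieces.

For ordinary differential equations, switching costs were studied by Blatt [2], and existence with penalties of the types $N$ and $S$ by Noussair [9]. A total variation penalty is treated in [8] and [3, Appendix B]. Existence theorems for linear Darboux-Goursat systems without such penalties are given in [5, 10].

Problem (0.1)–(0.2) is due to Idczak, Kibalczyc and Walczak. Their main theorem [4, Theorem 3] asserts that the minimum is attained, with no convexity assumption. We know of no other proof of it than the one offered there.

That theorem cannot be proved exactly as printed. Its assumptions bound the *integral* of $f^0$ from below but allow the *integrand* to concentrate, and Section 2 contains a counterexample with $f=0$. Keeping the assumptions of [4], we prove the following (Theorem 2).

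- The minimum is attained if the negative part of $f^0$ is integrable along bounded measurable arguments. This includes every $f^0$ bounded from below.
- With no added assumption, the minimum is attained if and only if the integrands along some minimizing sequence have a common integrable minorant. Thus the proof covers every instance in which the printed theorem is true.

From [4] we retain the direct method, the use of Bielecki's weighted norm [1], and the comparison of fixed points. The argument is shortened in three places.

1. Krasnosel'skii's continuity theorem for superposition operators [7], quoted without proof in [4], is not needed. One measurable choice (Lemma 1) supplies both a majorant for $f$ and a minorant for $f^0$.
2. The repeated integrations by parts are replaced by the single inequality (1.4). Existence, uniqueness and continuous dependence of trajectories are proved together.
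3. In [4] the Arzelà-Ascoli theorem is applied on an exhaustion of each cell, and the semicontinuity of $S$ is proved separately. Here one extraction of a subsequence gives one inequality, (2.1), from which both the limit control and the bound on its penalty follow.

Beyond Fubini's theorem and a diagonal subsequence, the proof uses only the contraction principle, dominated convergence and Fatou's lemma. Its devices are classical. The choice of a least index in Lemma 1 is standard in measurable selection, and convergence at rational points comes from the usual proofs of the theorems of Ascoli and Helly. The role of negative parts in lower semicontinuity is well known (cf. Ioffe [6]).

Section 1 deals with the state equation and Section 2 with optimal controls. Sections 3 and 4 carry the result over to the two other problems of [4].

## 1. On Carathéodory solutions and their dependence on the control

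Write $p=(x,y)$. For $g\in L^1=L^1(P,R^m)$ put

$$(Xg)(x,y)=\int_0^x g(s,y)\,ds,\qquad (Yg)(x,y)=\int_0^y g(x,t)\,dt .$$

As in [4], solutions of (0.1) are sought among the absolutely continuous functions on $P$ that vanish on the axes. These are exactly the functions $z=XYg$ with $g\in L^1$, and for them $z_x=Yg$, $z_y=Xg$, $z_{xy}=g$ a.e. (cf. [11, 12]; this may also be taken as the definition). With $Tg=(XYg,Yg,Xg)$, system (0.1) therefore means

$$g=F_ug,\qquad\text{where}\quad (F_ug)(p)=f\big(p,(Tg)(p),u(p)\big). \tag{1.1}$$

Let $M\subset R^r$ be nonempty and compact. For $\zeta=(\zeta_0,\zeta_1,\zeta_2)\in(R^m)^3$ put $|\zeta|=|\zeta_0|+|\zeta_1|+|\zeta_2|$. Our assumptions on $f:P\times(R^m)^3\times M\to R^m$ are:

**(A1)** there is $L>0$ such that $|f(p,\zeta,v)-f(p,\zeta',v)|\le L|\zeta-\zeta'|$ for all $p,\zeta,\zeta',v$;

**(A2)** $f$ is measurable in $p$ and continuous in $v$;

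**(A3)** for each measurable $u:P\to M$ there is $\bar\zeta$ such that $f(\cdot,\bar\zeta,u(\cdot))$ is integrable.

They follow from [4, (2.2)], because a measurable function with values in $M$ belongs to every $L^s$. By (A1) and (A2), $f$ is jointly continuous in $(\zeta,v)$, so $F_ug$ is measurable.

**LEMMA 1.** *Let $K\subset R^l$ be nonempty and compact, and let $\varphi:P\times K\to[0,\infty)$ be measurable in the first variable and continuous in the second. If $\varphi(\cdot,w(\cdot))$ is integrable for every measurable $w:P\to K$, then $h(p)=\max_K\varphi(p,\cdot)$ is integrable.*

PROOF. Let $(w_j)$ be a dense sequence in $K$. Then $h=\sup_j\varphi(\cdot,w_j)$ is finite and measurable. Put $w(p)=w_j$, where $j$ is the least index with $\varphi(p,w_j)>h(p)-1$. The function $w$ is measurable, and $0\le h\le\varphi(\cdot,w(\cdot))+1$. ∎

**THEOREM 1.** *Under (A1)–(A3), system (0.1) has exactly one solution $z_u$ for each measurable $u:P\to M$. If $u^n:P\to M$ are measurable and $u^n\to u$ a.e., then $z_{u^n}\to z_u$ uniformly.*

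PROOF. By (A1) we may take $\bar\zeta=0$ in (A3). Lemma 1, applied to $|f(p,0,v)|$, then gives an integrable $h$ with

$$|F_ug|\le h+L|Tg|\qquad\text{for all }u\text{ and }g. \tag{1.2}$$

In particular, $F_u$ maps $L^1$ into itself. Give $L^1$ the equivalent norm

$$\|g\|=\int_P e^{-k(x+y)}|g|,\qquad k=1+6L. \tag{1.3}$$

By Fubini's theorem,

$$\|Xg\|\le\int_P e^{-ky}|g(s,y)|\Big(\int_s^1e^{-kx}dx\Big)ds\,dy\le\frac1k\|g\|. \tag{1.4}$$

The same bound holds for $Y$, and hence for $XY$. By (A1), each $F_u$ has Lipschitz constant at most $3L/k<1/2$. It therefore has a unique fixed point $g_u$, and $z_u=XYg_u$ is the unique solution.

The triangle inequality gives

$$\|g_{u^n}-g_u\|\le\tfrac12\|g_{u^n}-g_u\|+\|F_{u^n}g_u-F_ug_u\|.$$

The last term tends to $0$ by (A2), (1.2) and dominated convergence. Hence $\max_P|z_{u^n}-z_u|\le e^{2k}\|g_{u^n}-g_u\|\to0$. ∎

## 2. On the existence of optimal controls

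Let $D=[0,1]^d$, where $d=1$ or $2$. A *grid* on $D$ consists of finitely many nodes on each axis, including $0$ and $1$. Its *cells* are the products of open intervals between consecutive nodes. A function $u$ on $D$ is *piecewise Lipschitz* if it is Lipschitz on each cell of some grid.

For such a function, consider all grids on whose cells it is continuous. Let $N(u)$ be the least number of cells of such a grid, and $S(u)$ the least common Lipschitz constant of $u$ on the cells of such a grid.

The number $S(u)$ does not depend on the grid. Indeed, let $u$ be $\sigma$-Lipschitz on the cells of a grid $G$ and continuous on a cell $Q$ of another grid. A segment in $Q$ whose ends $a,b$ lie in cells of $G$ is cut by $G$ into finitely many pieces. Summing over the pieces gives $|u(a)-u(b)|\le\sigma|a-b|$, and continuity extends this to all $a,b\in Q$.

**LEMMA 2.** *Let $K\subset R^l$ be compact, and let $u^n:D\to K$ be piecewise Lipschitz with $N(u^n)$ and $S(u^n)$ bounded. Then there is a piecewise Lipschitz $u:D\to K$ such that, along a subsequence,*

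$$u^n\to u\ \text{ a.e.},\qquad N(u)\le\lim N(u^n),\qquad S(u)\le\lim S(u^n).$$

PROOF. For each $n$ take a grid realizing $N(u^n)$. Pass to a diagonal subsequence along which the number of nodes on each axis is constant, every node converges, $S(u^n)$ tends to some $\sigma$, and $u^n(b)$ converges at every rational point $b\in D$.

The limit nodes form a grid with at most $N(u^n)$ cells. Two points $a,b$ in one of its cells lie in a common cell of the $n$-th grid for all large $n$. Hence

$$\limsup_n|u^n(a)-u^n(b)|\le\sigma|a-b|. \tag{2.1}$$

Taking $b$ rational and arbitrarily close to $a$, we see that $u^n(a)$ is a Cauchy sequence. Call its limit $u(a)$. By (2.1), $u$ is $\sigma$-Lipschitz on each cell. On the remaining null set give $u$ any value in $K$. ∎

Now let $M=M_0\times M_1\times M_2$, with $M_i\subset R^{r_i}$ nonempty and compact. The set $U$ of *admissible controls* consists of the functions

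$$u(x,y)=(u_0(x,y),u_1(x),u_2(y))$$

in which each $u_i$ is piecewise Lipschitz with values in $M_i$. Put

$$f^0[u](p)=f^0\big(p,z_u(p),u(p)\big),\qquad \Phi(u)=\sum_{i=0}^2\big(\alpha_iN(u_i)+\beta_iS(u_i)\big),$$

so that $I(u)=\int_Pf^0[u]+\Phi(u)$. The assumptions made on $f^0$ in [4, (2.10)] are:

**(B1)** $f^0(p,z,v)$ is measurable in $p$ and continuous in $(z,v)$;

**(B2)** $f^0[u]$ is integrable for every $u\in U$;

**(B3)** there is a constant $A$ with $\int_Pf^0[u]\ge A$ for every $u\in U$.

**THEOREM 2.** *Assume (A1)–(A3) and (B1)–(B3). Then $I$ attains its minimum on $U$ under either of the following conditions:*

**(C)** *the negative part of $f^0(\cdot,w(\cdot))$ is integrable for every bounded measurable $w:P\to R^m\times M$;*

**(C′)** *there are a minimizing sequence $(u^n)$ and an integrable $h$ such that $f^0[u^n]\ge-h$ a.e. for all $n$.*

*Condition (C′) is also necessary.*

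PROOF. Constant controls are admissible, so $\inf_UI$ is finite by (B2) and (B3). Let $(u^n)$ be a minimizing sequence; under (C′), take the one given there. By (B3), $\Phi(u^n)$ is bounded, and hence so are all $N(u_i^n)$ and $S(u_i^n)$. Applying Lemma 2 to the three components, we obtain a subsequence and $u\in U$ with

$$u^n\to u\ \text{ a.e. on }P,\qquad \Phi(u)\le\lim\Phi(u^n).$$

By Theorem 1, $z_{u^n}\to z_u$ uniformly. By (B1), $f^0[u^n]\to f^0[u]$ a.e.

The functions $f^0[u^n]$ have a common integrable minorant. Under (C′) this is assumed. Under (C), choose a closed ball $B$ containing the values of all $z_{u^n}$, and apply Lemma 1 to the negative part of $f^0$ with $K=B\times M$. Fatou's lemma now gives

$$I(u)\le\liminf\int_Pf^0[u^n]+\lim\Phi(u^n)=\inf_UI .$$

Conversely, if $u$ is optimal, then (C′) holds with $u^n=u$ and $h=|f^0[u]|$. ∎

REMARK 1. Condition (C) is the one to check in practice. It holds if $f^0$ is bounded from below, or is continuous in all its variables. It also holds if the integrability in (B2) is required for all bounded measurable arguments, much as (A3) is required for all measurable controls. The necessity of (C′) is immediate; we record it to show that no true instance of [4, Theorem 3] has been lost.

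We now show that (A1)–(A3) and (B1)–(B3) alone do not suffice.

EXAMPLE. Let $m=r_0=r_1=r_2=1$, $M_0=M_1=M_2=[0,1]$ and $f=0$. For $v=(v_0,v_1,v_2)\in R^3$ put

$$f^0(x,y,z,v)=v_1-v_1y^{v_1-1}\quad(y>0),\qquad f^0(x,0,z,v)=0 .$$

The function $f$ satisfies [4, (2.2)]. The function $f^0$ is measurable in $(x,y)$, and is continuous in $(z,v)\in R\times R^3$ for every $(x,y)\in P$.

The integral $\int_0^1cy^{c-1}dy$ equals $1$ for $c>0$ and $0$ for $c=0$. By Tonelli's theorem, $f^0[u]$ is therefore integrable for every $u\in U$, and

$$\int_Pf^0[u]=\int_0^1\theta(u_1(x))\,dx,\qquad \theta(c)=\begin{cases}c-1,&c>0,\\ 0,&c=0.\end{cases} \tag{2.2}$$

Since $\theta>-1$ everywhere, this integral is strictly greater than $-1$. Thus all the assumptions [4, (2.10)] hold, with $A=-1$.

Put $\alpha=\alpha_0+\alpha_1+\alpha_2$. We have $\Phi\ge\alpha$, with equality for constant controls. So $I(u)>\alpha-1$ for every $u\in U$, while the constant control $(0,1/n,0)$ has cost $\alpha-1+1/n$. The infimum is not attained.

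REMARK 2. The step of [4] that fails is its formula (2.11), where convergence of the integrals is inferred from convergence of the controls and trajectories. In the example the controls tend uniformly to $0$ and all trajectories vanish. Yet the integrals tend to $-1$, and the integral for the limit control is $0$.

## 3. The problem with a prescribed bound on the number of switchings

Fix positive integers $K_0,K_1,K_2$, and put

$$U_K=\{u\in U:\ N(u_i)\le K_i,\ i=0,1,2\},$$

$$I_K(u)=\int_Pf^0[u]+\sum_{i=0}^2\beta_iS(u_i),\qquad\beta_i>0. \tag{3.1}$$

In the example above, $\inf_{U_K}I_K=-1$ is not attained. Hence [4, Theorem 4] needs the same correction.

**THEOREM 3.** *Assume (A1)–(A3) and (B1)–(B3). Then $I_K$ attains its minimum on $U_K$ if and only if (C′) holds for a minimizing sequence of this problem. Condition (C) is sufficient.*

PROOF. Repeat the proof of Theorem 2 with $U_K$ in place of $U$ and with $\alpha_i=0$. The numbers $N(u_i^n)$ are now bounded by $K_i$, and Lemma 2 gives $N(u_i)\le K_i$. So the limit control belongs to $U_K$. ∎

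REMARK 3. If neither $f$ nor $f^0$ depends on a component $u_i$, its weights may be zero in Theorems 2 and 3. Replacing that component by a fixed constant leaves $f^0[u]$ unchanged and does not increase the cost.

## 4. Application to the gas filter

The absorption model of [4, Section 4] leads to a system of the form

$$z_{xt}=-\kappa\gamma z_x-\frac{\kappa}{v(t)}z_t+c\,e^{-\kappa x/v_0},\qquad z(x,0)=z(0,t)=0. \tag{4.1}$$

The control is the flow speed $v(t)\in[a,b]$, where $0<a<b$. We regard $\kappa$, $\gamma$, $c$ and the initial speed $v_0>0$ as given constants. The cost is

$$\int_Pf^0(x,t,z,v)\,dx\,dt+\alpha N(v)+\beta S(v),\qquad\alpha,\beta>0. \tag{4.2}$$

Take $M_2=[a,b]$, and let $M_0$ and $M_1$ be single points. The right-hand side of (4.1) is continuous, and is affine in $(z_x,z_t)$ with bounded coefficients, so (A1)–(A3) hold. By Theorem 2, an optimal piecewise Lipschitz speed exists whenever $f^0$ satisfies (B1)–(B3) and (C). In particular, it exists for every continuous $f^0$ that is bounded from below.
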